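\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\E}{\mathbb E}
\newcommand{\Prr}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\rs}{\rho_\star}
\newcommand{\one}{\mathbf 1}
\newcommand{\nF}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\nop}[1]{\lVert #1\rVert_{\mathrm{op}}}
\newcommand{\nloc}[1]{\lVert #1\rVert_{\circ}}

\title{One-Bit Low-Rank Quantum State Tomography:\\ Multiscale Quantization and Minimax-Optimal Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a rank-$r$ state in dimension $d$ can be recovered when each of $M$ random Pauli observables is measured $\ell$ times and each batch average is quantized separately to $b$ bits. Let $N=M\ell$ and $B=Mb$. For $M\gtrsim rd\log^4d$, $N\ge r^2d^2$ and $1\le b\le d$, the minimax Frobenius error is of order $d\sqrt{r/N}+r^{-1/2}2^{-\Theta(B/(rd))}$. The upper bound is attained by quantizers drawn from a shared seed before the experiment. Thus the bit depth need not grow with the number of shots: one bit per setting achieves the optimal order of copies and of total bits simultaneously. This improves the recovery theorem of Cai, Huang and You, and reduces its bit budget from linear to logarithmic in the inverse accuracy. We also give a polynomial-time one-bit method that reaches error $\varepsilon$ with $O(rd^2/\varepsilon^2)$ copies once $M\gtrsim rd\log d\log(2r)\log(1/\varepsilon)$, whatever the condition number of the state.
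\end{abstract}

\section{Introduction}
A state of rank $r$ on $n$ qubits has about $rd$ free parameters, where $d=2^n$. Compressed sensing recovers it from a comparable number of random Pauli expectation values \cite{GLFBE,Gross,Liu,FGLE}. Cai, Huang and You \cite{CHY} recently studied this problem with quantized responses. In their model, each of $M$ random Pauli observables is measured $\ell$ times, and the batch average is stored in $b$ bits. The experiment consumes $N=M\ell$ copies and $B=Mb$ bits. Their main recovery result \cite[Theorem~3 and Remark~2]{CHY} uses a hyperbolic quantizer, HyperQuant, and gives
\begin{equation}\label{eq:old}
\nF{\widehat\rho-\rs}\lesssim d\sqrt{\frac{r\log d}{N}}+\frac{d\sqrt r\log d}{M},
\end{equation}
provided that $M\gtrsim rd\log^7d$ and $2^b\gtrsim\log(1+\min\{\ell,d\})\sqrt{1+\ell/d}$. To our knowledge this is the best previous guarantee for quantized Pauli batches.

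The condition on $b$ ties the bit depth to the number of shots. Moreover, the second term of \eqref{eq:old} calls for at least $d\sqrt r/\varepsilon$ bits at accuracy $\varepsilon$, although the state can be described with $O(rd\log(1/\varepsilon))$ bits. We ask \textit{whether either cost is inherent in quantizing each batch separately and without feedback.} Neither is. For $M\gtrsim rd\log^4d$, every $\ell$ and every $1\le b\le d$, we obtain
\begin{equation}\label{eq:new}
\nF{\widehat\rho-\rs}\lesssim d\sqrt{\frac rN}+\frac{1}{\sqrt r}\,2^{-cB/(rd)},
\end{equation}
and we show that both terms are necessary.

Our quantizers build on work in distributed estimation. Mayekar, Suresh and Tyagi \cite{MST} designed quantizers whose error adapts to side information held by the decoder. Miao \cite{Miao} showed that one-bit estimation of a scalar mean needs no interaction; see also \cite{HZ,LS}. We take from \cite{Miao} the idea of recentering periodic bits at the decoder and telescoping over adjacent scales. Boufounos \cite{Bouf} obtained exponential error decay for Gaussian measurements from scalar quantizers with disconnected cells and consistent reconstruction. Other routes to fast decay use adaptive thresholds \cite{BFNPW} or noise shaping \cite{LySa}, and so carry information from one measurement to the next.

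Pauli measurements pose an additional difficulty. Two low-rank states may differ on only a $1/(rd)$ fraction of the observables, so a union bound over a net of all states fails. We prove that the metric entropy of such differences shrinks in proportion to that fraction. This estimate is inspired by counting bounds for small cuts and low-weight codewords \cite{Karger,KPS}. Its proof uses dual Sudakov minoration and Maurey's method, the latter as in \cite{Liu}. Our iterative decoder uses a fresh group of settings at each step, as in Gross's golfing scheme \cite{Gross}. Its analysis relies on the matrix inequalities of \cite{Tropp2,BBvH,BvH}.

Table~\ref{tab} compares the resulting requirements.

\begin{table}[h]
\centering
\caption{Sufficient resources, up to constants, for Frobenius error $\varepsilon\le c/\sqrt r$. For QuantRGD, $\kappa=\lambda_1(\rs)/\lambda_r(\rs)$ and $\varepsilon\lesssim\lambda_r(\rs)$.}\label{tab}
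\resizebox{\textwidth}{!}{%
\begin{tabular}{l|cccc}
\toprule
Method & bits $b$ & settings $M$ & copies $N$ & decoder\\
\midrule
HyperQuant LS \cite{CHY} & grows with $\ell$ & $rd\log^7d+d\sqrt r\log d/\varepsilon$ & $rd^2\log d/\varepsilon^2$ & global search\\
QuantRGD \cite{CHY} & grows with $\ell$ & as above, plus $\kappa^2r^2d\log d$ & $rd^2\log d/\varepsilon^2$ & polynomial\\
Theorem~\ref{thm:main} & any $1\le b\le d$ & $rd\log^4d+\frac{rd}{b}\log\frac1{\sqrt r\varepsilon}$ & $rd^2/\varepsilon^2$ & global search\\
Corollary~\ref{cor:fast} & $1$ & $rd\log d\log(2r)\log(1/\varepsilon)$ & $rd^2/\varepsilon^2$ & polynomial\\
\bottomrule
\end{tabular}}
\end{table}

\subsection{Main contributions}
\begin{enumerate}
\item[(i)] We prove \eqref{eq:new}. Already for $b=1$, it improves both terms of \eqref{eq:old} under a weaker condition on $M$. See Theorem~\ref{thm:main}.
\item[(ii)] We prove a lower bound of the same form for all quantizers and decoders. Above the threshold $M\gtrsim rd\log^4d$, this determines the required copy and bit budgets up to absolute constants. See Theorem~\ref{thm:lower} and Corollary~\ref{cor:region}.
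\item[(iii)] We give a polynomial-time one-bit method that converges linearly from the zero matrix and needs no eigenvalue assumption. At bounded rank and fixed accuracy it uses $O(d\log d)$ bits in total. That many random settings are necessary even without quantization. See Section~\ref{sec:alg}.
\end{enumerate}

\paragraph{Notation}
Throughout, $d=2^n\ge2$, $1\le r\le d$ and $\Lambda=n\log_2(2r)$. The set of density matrices of rank at most $r$ is $\D_r$, and $\Pi_{\D_r}$ is a nearest-point map onto it in Frobenius norm. We write $\langle H,Z\rangle=\Tr(HZ)$ for Hermitian matrices. Diameters refer to the Frobenius norm. The letters $c,C$, with or without subscripts, denote positive absolute constants, and $\lesssim$ hides such a constant.

\section{Observation Model and Multiscale Quantization}
We first fix the model. We then describe a one-bit quantizer whose mean is restored by the decoder.

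\subsection{Problem setup}
Let $\rs\in\D_r$. The settings $P_1,\dots,P_M$ are independent and uniform on the set $\mathcal P$ of $d^2$ Pauli matrices. Given $P_i$, the response $\overline Y_i$ is the average of $\ell$ independent signs with mean $\Tr(P_i\rs)$. By Hoeffding's inequality, $\xi_i=\overline Y_i-\Tr(P_i\rs)$ satisfies
\begin{equation}\label{eq:hoeff}
\Prr(|\xi_i|>x\mid P_i)\le2e^{-\ell x^2/2}.
\end{equation}
For uniform $P\in\mathcal P$ and any matrix $H$,
\begin{equation}\label{eq:pauli}
\E[\Tr(PH)P]=\frac Hd,\qquad \E|\Tr(PH)|^2=\frac{\nF H^2}{d},\qquad |\Tr(PH)|\le\sqrt{\rank H}\,\nF H.
\end{equation}

\begin{definition}
A \emph{$b$-bit scheme} consists of random maps $Q_1,\dots,Q_M:\mathbb R\to\{\pm1\}^b$ and an estimator $\widehat\rho$ computed from $\{(P_i,Q_i,Q_i(\overline Y_i))\}_{i\le M}$. The maps are independent of the settings and outcomes, and their law does not depend on $\rs$.
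\end{definition}

Each message thus depends on a single batch average. Unlike \cite{CHY}, we let the quantizer vary with $i$ and reveal its random choices to the decoder. These choices can be drawn from the shared seed that is used there for the settings.

\subsection{Square-wave quantization and mean preservation}
Put $f(x)=(-1)^{\lfloor x\rfloor}$ and $g(x)=f(x+\frac12)$. Define
\[
G_0(x)=\tfrac12g(x),\qquad G_j(x)=\tfrac12\bigl(g(x)-g(3x)\bigr)\quad(j\ge1).
\]
Fix scales $t_j=3^jt_0>0$ and positive probabilities $(w_j)_{j\ge0}$. Draw $J\sim w$ and $\theta\sim\mathrm{Unif}[0,2)$ independently. The \emph{square-wave quantizer} is $Q(y)=f(y/t_J+\theta)$. From the bit $Q(y)$ and any reference value $z$, the decoder can form
\[
R(y,z)=\frac{t_J}{w_J}\,G_J(z/t_J+\theta)\,\bigl(Q(y)-Q(z)\bigr).
\]
The next result is an exactly unbiased square-wave version of the telescope in \cite{Miao}.

\begin{theorem}\label{thm:wave}
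For all $y,z\in\mathbb R$, we have $\E R(y,z)=y-z$ and $|R(y,z)|\le2t_J/w_J$. Moreover, $R(y,z)=0$ whenever $J\ge1$ and $|y-z|<t_J/6$.
\end{theorem}

The proof is in Section~\ref{pf:wave}. We will take $z$ to be a Pauli coefficient of an estimate with Frobenius error at most $\varepsilon$. The quantizer \emph{tuned to $\varepsilon$} has $t_0=\ell^{-1/2}+\varepsilon/\sqrt d$ and $w_j=\omega_j/\sum_i\omega_i$, where
\begin{equation}\label{eq:weights}
\omega_j=2^{-j}+\Bigl(\frac1n+\Bigl(\frac{t_j}{\varepsilon}\Bigr)^{1/4}\Bigr)\one\{t_j\le\varepsilon\}+\frac{\one\{\varepsilon<t_j\le17\sqrt r\,\varepsilon\}}{\log_2(2r)}.
\end{equation}
The first indicator is nonzero for $O(n)$ indices, and the second for $O(\log(2r))$ indices. Hence $\sum_i\omega_i\lesssim1$ and $w_j\gtrsim\omega_j$.

\section{Minimax-Optimal Rank-Constrained Recovery}
Our estimator has two phases. The first locates $\rs$ by a consistency search over $\D_r$ and accounts for the exponential term in \eqref{eq:new}. The second, given in Section~\ref{sec:alg}, removes the remaining excess over the shot-noise error.

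A \emph{hash bit at resolution $\tau$} is the map $y\mapsto\psi(\lfloor2y/\tau+\theta\rfloor)$. Here $\theta\sim\mathrm{Unif}[0,1)$ and the uniform signs $\psi(k)$, $k\in\mathbb Z$, are all independent. For a small constant $c_0$, set
\[
q=2n+1,\quad m=\Bigl\lfloor\frac M{4q}\Bigr\rfloor,\quad L=qb,\quad D=e^{c_0m/(rd)},\quad D_0=2^{12}d,\quad \zeta=\sqrt{\frac{2\log(2Md^{12})}{\ell}}.
\]
Define the resolutions
\[
\tau_L=\max\{32\zeta D_0^q,\;D^{-L}\},\qquad
\tau_j=\begin{cases}D^{L-j}\tau_L,&0\le j<L,\\ D_0^{L-j}\tau_L,&L<j\le L+q+1.\end{cases}
\]
Split the first $2qm\le M/2$ settings into $2q$ groups of size $m$. Distribute the levels $1,\dots,L$ among the first $q$ groups, $b$ levels to each. Give one of the levels $L+1,\dots,L+q$ to each remaining group. For every level $j$ of its group, setting $i$ sends $Q_{ij}(\overline Y_i)$, where the $Q_{ij}$ are independent hash bits at resolution $\tau_j$.

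Call $X\in\D_r$ \emph{consistent} if, for every such pair $(i,j)$, there is a real $y$ with
\[
|y-\Tr(P_iX)|\le\tau_j/32\qquad\text{and}\qquad Q_{ij}(y)=Q_{ij}(\overline Y_i).
\]

\begin{theorem}\label{thm:loc}
Suppose that $\rs\in\D_r$, $1\le b\le d$ and $M\ge C_1rd\log^4d$. With probability at least $1-2d^{-12}$, the state $\rs$ is consistent and every consistent $X$ satisfies $\nF{X-\rs}\le2\sqrt d\,\tau_L$.
\end{theorem}

Refining a consistent state with the unused settings gives our main result.

\begin{theorem}\label{thm:main}
Suppose that $\ell\ge1$, $1\le b\le d$ and $M\ge C_2rd\log^4d$. There is a $b$-bit scheme such that, for every $\rs\in\D_r$, with probability at least $1-d^{-10}$,
\[
\nF{\widehat\rho-\rs}\le C_2\,d\sqrt{\frac rN}+\frac1{\sqrt r}\,2^{-c_1B/(rd)}.
\]
\end{theorem}

For $N\ge r^2d^2$, only the constants in this error bound can be improved.

\begin{theorem}\label{thm:lower}
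For all $M,\ell,b\ge1$ and every $b$-bit scheme, there is $\rs\in\D_r$ such that, with probability at least $1/2$,
\[
\nF{\widehat\rho-\rs}\ge c_2\Bigl[\min\Bigl\{d\sqrt{\frac rN},\frac1{\sqrt r}\Bigr\}+\frac1{\sqrt r}\,2^{-8B/(rd)}\Bigr].
\]
\end{theorem}

The three theorems are proved in Sections~\ref{pf:loc}, \ref{pf:main} and~\ref{pf:lower}, respectively. Lower bounds of the first type are known for unquantized data \cite{FGLE,KX,Xia}, and the second term is a volume bound. We include one short proof that covers both. Solving the two inequalities for $N$ and $B$ yields the following.

\begin{corollary}\label{cor:region}
Let $M\ge C_2rd\log^4d$, $1\le b\le d$ and $0<\varepsilon\le c/\sqrt r$. Up to absolute constants, the conditions
\[
N\gtrsim\frac{rd^2}{\varepsilon^2}\qquad\text{and}\qquad B\gtrsim rd\log\frac1{\sqrt r\,\varepsilon}
\]
are necessary and sufficient for some $b$-bit scheme to have error at most $\varepsilon$ with probability at least $2/3$ for every $\rs\in\D_r$.
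\end{corollary}

\begin{remark}
\textit{Comparison with bit--shot matching.} Since $r^{-1/2}2^{-c_1B/(rd)}\lesssim d\sqrt r/M$, Theorem~\ref{thm:main} with $b=1$ implies \eqref{eq:old} with both logarithms removed. A one-bit HyperQuant response carries only the information of a single shot \cite[Remark~1]{CHY}. That limitation comes from requiring the transmitted symbol itself to be unbiased. Here unbiasedness is required only after recentering at the decoder.
\end{remark}

\section{Iterative Refinement for One-Bit Tomography}\label{sec:alg}
We now describe the second phase. It is also a polynomial-time estimator in its own right.

\subsection{Recentered backprojection}
Suppose that $M'$ settings are available, and let $T\ge1$ be an integer. Split the settings into groups $I_1,\dots,I_{T+1}$ of sizes
\[
m_1=\dots=m_T=\lfloor M'/(2T)\rfloor,\qquad m_{T+1}=M'-Tm_1\ge M'/2.
\]
Given $\varepsilon_0>0$ and the constant $C_3$ of Lemma~\ref{lem:step} below, define
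\begin{equation}\label{eq:schedule}
\varepsilon_k=C_3\sqrt{\frac{rd}{m_k}}\Bigl(\sqrt\Lambda\,\varepsilon_{k-1}+\sqrt{\frac d\ell}\Bigr).
\end{equation}
Each setting $i\in I_k$ uses an independent square-wave quantizer tuned to $\varepsilon_{k-1}$, with decoding function $R_i$. The numbers $\varepsilon_k$ are deterministic, so all quantizers are fixed before the experiment.

\begin{algorithm}[h]
\caption{Recentered backprojection}\label{alg}
\begin{algorithmic}[1]
\REQUIRE the one-bit responses; a Hermitian matrix $\rho_0$ of rank at most $r$.
\FOR{$k=1,\dots,T+1$}
\STATE $W_k=\rho_{k-1}+\frac d{m_k}\sum_{i\in I_k}R_i\bigl(\overline Y_i,\Tr(P_i\rho_{k-1})\bigr)P_i$
\STATE $\rho_k=\Pi_{\D_r}(W_k)$
\ENDFOR
\ENSURE $\widehat\rho=\rho_{T+1}$.
\end{algorithmic}
\end{algorithm}

\paragraph{Computational complexity}
A Pauli matrix has $d$ nonzero entries, so forming $W_k$ costs $O(m_kd+d^2)$ operations. The map $\Pi_{\D_r}$ keeps the top $r$ eigenvectors and projects their eigenvalues onto the simplex \cite[Section~4.1]{CHY}. The total is $O(M'd+Td^3)$ arithmetic operations and $O(d^2)$ working memory.

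\subsection{Convergence guarantees}
\begin{theorem}\label{thm:refine}
Suppose that $\gamma:=C_3\sqrt{rd\Lambda/m_1}\le1/2$. Let $\rs\in\D_r$, and let $\rho_0$ be a fixed Hermitian matrix of rank at most $r$ with $\nF{\rho_0-\rs}\le\varepsilon_0$. With probability at least $1-(T+1)d^{-18}$,
\[
\nF{\rho_k-\rs}\le\gamma^k\varepsilon_0+2C_3\,d\sqrt{\frac r{m_k\ell}},\qquad k=1,\dots,T+1.
\]
\end{theorem}

The proof is in Section~\ref{pf:refine}. Taking $M'=M$, $\rho_0=0$ and $\varepsilon_0=1$ gives a global guarantee.

\begin{corollary}\label{cor:fast}
Let $0<\varepsilon\le1/2$ and $T=\lceil\log_2(1/\varepsilon)\rceil$. Suppose that
\[
M\ge C_4\,rd\log d\,\log(2r)\log(1/\varepsilon),\qquad N\ge C_4\,rd^2/\varepsilon^2.
\]
For every $\rs\in\D_r$, Algorithm~\ref{alg} started at zero satisfies $\nF{\widehat\rho-\rs}\le\varepsilon$ with probability at least $1-(T+1)d^{-18}$.
\end{corollary}

\begin{remark}
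\textit{Optimality at bounded rank.} For fixed $r$ and $\varepsilon$, the corollary allows $B=M=O(d\log d)$. This order is necessary even without quantization, by a standard argument (compare \cite{Gross}). Let $\rs=|x\rangle\langle x|$ with $x$ uniform in $\mathbb F_2^n$. Only the $d$ diagonal Pauli matrices are informative, and each reveals one linear equation in $x$. If $M\le dn/8$, then with probability at least $7/8$ fewer than $n$ of them are sampled. So $x$ is identified with probability at most $9/16$, whereas an estimate with error at most $1/2$ would identify it.
\end{remark}

\section{Proofs of Main Results}
The proofs appear in the order of the statements, except that Theorem~\ref{thm:main} comes last because it uses Theorem~\ref{thm:refine}.

\subsection{Proof of Theorem~\ref{thm:wave}}\label{pf:wave}
\begin{proof}
The bound on $|R|$ follows from $|G_j|\le1$. Each $G_j$ is even almost everywhere and satisfies $G_j(x+1)=-G_j(x)$. For $j\ge1$, it vanishes at all points at distance less than $1/6$ from $\mathbb Z$.

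Put $\phi=z/t_j+\theta$ and $v=(y-z)/t_j$. If $j\ge1$, $G_j(\phi)\ne0$ and $|v|<1/6$, then $f(\phi+v)=f(\phi)$. This proves the last assertion. It also shows that only finitely many scales contribute to $\E R$.

For $v\ge0$, we have $f(\phi+v)-f(\phi)=2\sum_{k\in\mathbb Z}(-1)^k\one\{-v\le\phi-k<0\}$. Since $(-1)^kG_j(\phi)=G_j(\phi-k)$ and $\phi$ is uniform modulo $2$,
\[
\E_\theta\bigl[G_j(\phi)(f(\phi+v)-f(\phi))\bigr]=2\int_{-v}^0G_j=2\int_0^vG_j.
\]
The same formula holds for $v<0$, with the jumps traversed backwards. Let $\Phi_j=t_j\int_0^{(y-z)/t_j}g$ and $\Phi_{-1}=0$. The formula gives $\E[R\,\one\{J=j\}]=\Phi_j-\Phi_{j-1}$. Finally, $\Phi_j=y-z$ once $t_j\ge2|y-z|$, so the sum over $j$ telescopes to $y-z$.
\end{proof}

\subsection{Entropy of low-rank matrices with few large Pauli coefficients}
For Hermitian $\Delta$, let $p_\tau(\Delta)$ be the fraction of $P\in\mathcal P$ with $|\Tr(P\Delta)|>\tau$. The next lemma is the main step toward Theorem~\ref{thm:loc}. Its logarithmic overhead is paid once, and not at every halving of the diameter.

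\begin{lemma}\label{lem:entropy}
Let $k\ge1/4$, $\tau>0$, $\delta=80\sqrt d\,\tau$ and $\eta\ge\delta$. Let $\mathcal A$ be a set of diameter at most $\eta$, consisting of Hermitian matrices $\Delta$ with $\rank\Delta\le2r$ and $p_\tau(\Delta)\le k/(rd)$. Then $\mathcal A$ can be partitioned into at most
\[
\exp\bigl(C_5k[\log(\eta/\delta)+\log^3d]\bigr)
\]
sets of diameter at most $\delta$.
\end{lemma}

We use two standard facts. The first is dual Sudakov minoration \cite[Section~3.3]{LT}. For any seminorm, the Euclidean unit ball is covered by $\exp(C(\E\|G\|/x)^2)$ balls of radius $x$ in that seminorm, where $G$ is a standard Gaussian vector. The second is the matrix Khintchine bound \cite[Chapter~4]{Tropp1}. It gives $\E\nop{\sum_{i\le K}g_iP_i}\le\sqrt{2K\log(2d)}$ for fixed Pauli matrices and independent standard Gaussian or Rademacher $g_i$.

\begin{proof}
Put $\mu=1/80$. Write $\widehat\Delta(P)=\Tr(P\Delta)/\sqrt d$ for the coordinates in the orthonormal basis $P/\sqrt d$. The set $S(\Delta)=\{P:|\Tr(P\Delta)|>\tau\}$ has at most $kd/r$ elements.

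For $h>\delta$, call a number \emph{$h$-active} if its modulus lies in $(\mu h/d,\,h/\mu)$. Let $a_h(\Delta)$ count the $h$-active eigenvalues of $\Delta$, and let $s_h(\Delta)$ count its $h$-active coordinates $\widehat\Delta(P)$. Because $\mu h/d>\tau/\sqrt d$, active coordinates belong to $S(\Delta)$. Define the label
\[
\nu_h(\Delta)=\Bigl\lceil k+\frac kr\,a_h(\Delta)\log d+\frac rd\,s_h(\Delta)\log^2d\Bigr\rceil.
\]

\emph{Claim.} If $\mathcal B\subset\mathcal A$ has diameter at most $h$ and $\nu_h=\nu$ on $\mathcal B$, then $\mathcal B$ splits into at most $e^{C\nu}$ sets of diameter at most $h/2$.

To prove the claim, fix $\Delta^\circ\in\mathcal B$. Let $\Pi$ be the projector onto its range, and put $\Pi^\perp=I-\Pi$. Let $a\le2r$ and $s$ be the maxima of $a_h$ and $s_h$ on $\mathcal B$. Define the seminorm
\[
\nloc H=\nF{\Pi H}+\sqrt a\,\nop H\le3\sqrt r\,\nop H.
\]

\emph{Step 1: use of the rank.} Let $\Delta=\sum_i\lambda_iv_iv_i^\dagger\in\mathcal B$. Then
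\[
\sum_i\lambda_i^2\|\Pi^\perp v_i\|^2=\nF{\Delta\Pi^\perp}^2=\nF{(\Delta-\Delta^\circ)\Pi^\perp}^2\le h^2.
\]
Split $\Pi^\perp\Delta\Pi^\perp$ into three parts according to $|\lambda_i|$.
\begin{itemize}
\item Eigenvalues with $|\lambda_i|\ge h/\mu$ contribute Frobenius norm at most $\sum|\lambda_i|\|\Pi^\perp v_i\|^2\le\mu h$.
\item Eigenvalues with $|\lambda_i|\le\mu h/d$ contribute Frobenius norm at most $\mu h$.
\item Active eigenvalues contribute a matrix of rank at most $a$ and Frobenius norm at most $h$.
\end{itemize}
Hence $|\langle H,\Pi^\perp\Delta\Pi^\perp\rangle|\le\sqrt a\,h\nop H+2\mu h\nF H$ for every Hermitian $H$.

Now let $Z=\Delta-\Delta'$ with $\Delta,\Delta'\in\mathcal B$. We also have $|\langle H-\Pi^\perp H\Pi^\perp,Z\rangle|\le\sqrt2\,h\nF{\Pi H}$. Adding the bounds gives
\begin{equation}\label{eq:dual}
|\langle H,Z\rangle|\le2h\nloc H+4\mu h\nF H.
\end{equation}

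\emph{Step 2: use of the sparsity.} Write $\Delta-\Delta^\circ=U_1+U_2+U_3$ by splitting its Pauli coordinates. The part $U_1$ keeps those in $S(\Delta^\circ)$. The part $U_2$ keeps those outside $S(\Delta^\circ)$ for which $\widehat\Delta(P)$ is active. The part $U_3$ is the rest. Then $U_1$, $U_2$ and $U_1+U_2$ have Frobenius norm at most $h$.

For $P\notin S(\Delta^\circ)$, we have $|\widehat{\Delta^\circ}(P)|\le\mu h/d$, and therefore $|\widehat\Delta(P)|<h/\mu$. If such a coordinate is not active, then $|\widehat\Delta(P)|\le\mu h/d$. So all $d^2$ coordinates of $U_3$ have modulus at most $2\mu h/d$, and $\nF{U_3}\le2\mu h$.

We next cover the possible values of $U_1$ and of $U_2$ by $\nloc\cdot$-balls of radius $\mu h$. For $G=\sum_{P\in S(\Delta^\circ)}g_PP/\sqrt d$ with standard Gaussian $g_P$,
\[
\E\nF{\Pi G}^2\le2k,\qquad \E\nop G\lesssim\sqrt{(k/r)\log d}.
\]
Thus $(\E\nloc G)^2\lesssim\nu$. By dual Sudakov minoration, $e^{C\nu}$ balls suffice for $U_1$.

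By Cauchy--Schwarz, $U_2$ lies in the convex hull of $\pm A\mathcal P$, where $A=h\sqrt{s/d}$. If $3\sqrt rA\le\mu h$, one ball suffices. Otherwise $rs/d\gtrsim1$. Write $U_2$ as the mean of a random element of $\pm A\mathcal P$, and average $K$ independent copies of that element. By symmetrization and the matrix Khintchine bound, some such average is within $CA\sqrt{\log d/K}$ of $U_2$ in operator norm. An integer $K\lesssim(rs/d)\log d$ therefore achieves $\nloc\cdot$-distance $\mu h$. There are at most $(2d^2)^K\le e^{C\nu}$ such averages.

\emph{Step 3: halving.} Partition $\mathcal B$ according to the two balls assigned to $U_1$ and $U_2$. For $\Delta,\Delta'$ in one part, put $H=(U_1+U_2)-(U_1'+U_2')$. Then $\nloc H\le4\mu h$, $\nF H\le2h$ and $\nF{Z-H}\le4\mu h$. By \eqref{eq:dual},
\[
\nF Z^2=\langle H,Z\rangle+\langle Z-H,Z\rangle\le(8+8+4)\mu h^2=h^2/4.
\]
This proves the claim.

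\emph{Step 4: summing over scales.} Run through the values $h=\eta,\eta/2,\dots$ that exceed $\delta$. At each one, split every current part by the label $\nu_h$ and apply the claim. The final parts have diameter at most $\delta$.

A fixed number is active for only $O(\log d)$ of these values of $h$. Hence every $\Delta\in\mathcal A$ satisfies $\sum_ha_h(\Delta)\lesssim r\log d$ and $\sum_hs_h(\Delta)\lesssim(kd/r)\log d$. It follows that
\[
\sum_h\nu_h(\Delta)\le V:=Ck[\log(\eta/\delta)+\log^3d].
\]
There are at most $2^V$ sequences of positive integers with sum at most $V$. Each sequence of labels produces at most $e^{CV}$ final parts, which proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loc}}\label{pf:loc}
\begin{proof}
Take $c_0=1/(32C_5)$. For large $C_1$, we have $m\ge32C_5rd\log^3d$ and $D\ge D_0$. By \eqref{eq:hoeff}, the event $\mathcal E=\{\max_i|\xi_i|\le\zeta\}$ has probability at least $1-d^{-12}$. Since $\zeta\le\tau_{L+q}/32$, the state $\rs$ is consistent on $\mathcal E$.

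\emph{Step 1: choosing a level for each bad state.} Call $\Delta=X-\rs$ \emph{bad} if $X\in\D_r$ and $\nF\Delta>2\sqrt d\,\tau_L$. Write $p_i=p_{\tau_i}(\Delta)$. Let $j_0\le L$ be the first index with $\nF\Delta>2\sqrt d\,\tau_{j_0}$. We have $j_0\ge1$, because $\tau_0\ge1$ and $\nF\Delta\le\sqrt2$. By \eqref{eq:pauli},
\[
\nF\Delta^2\le d\tau_{j_0}^2+2rd\,p_{j_0}\nF\Delta^2,\qquad\text{so}\qquad p_{j_0}\ge\frac3{8rd}.
\]
Let $j\ge j_0$ be the first index with $p_{j+1}\le2p_j$. It exists and satisfies $j\le j_0+q$, since $q+1$ successive doublings would give a fraction larger than one. With $p=p_j$, we obtain
\begin{equation}\label{eq:profile}
p_i\le2^{i-j}p\quad\text{and}\quad 2^{i-j}p\,rd\ge3/8,\qquad j_0\le i\le j+1.
\end{equation}
Group the bad matrices by the triple $(j_0,j,p)$. There are at most $L(q+1)d^2\le12d^5$ classes.

\emph{Step 2: covering a class.} By the minimality of $j_0$, a class has diameter at most $4\sqrt d\,\tau_{j_0-1}$. For $i=j_0,\dots,j+1$ in turn, apply Lemma~\ref{lem:entropy} to every current part, with
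\[
\eta=80\sqrt d\,\tau_{i-1},\qquad\tau=\tau_i,\qquad k=2^{i-j}p\,rd.
\]
This is allowed by \eqref{eq:profile}. The values of $k$ sum to at most $4prd$, and $\tau_{i-1}/\tau_i\le D$. So the logarithm of the final number of parts is at most
\[
4C_5\,prd\,(\log D+\log^3d)\le pm/4.
\]
Choose a representative $\Delta^\circ$ in each final part. These choices do not depend on the data. For every $\Delta$ in the same part and every $P$,
\begin{equation}\label{eq:sup}
|\Tr(P(\Delta-\Delta^\circ))|\le80d\,\tau_{j+1}\le\tau_j/32.
\end{equation}

\emph{Step 3: rejecting a part.} Consider a setting $i$ that serves level $j$. Let $\mathcal I_i$ be the interval of radius $\tau_j/16$ centered at $\Tr(P_i(\rs+\Delta^\circ))$, and put
\[
\mathcal F_i=\{|\xi_i|\le\tau_j/32,\ \ Q_{ij}(\overline Y_i)\in Q_{ij}(\mathcal I_i)\}.
\]
These $m$ events are independent. By \eqref{eq:sup}, they all occur if $\mathcal E$ holds and $\rs+\Delta$ is consistent for some $\Delta$ in the part.

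With probability $p$, we have $|\Tr(P_i\Delta^\circ)|>\tau_j$. Condition on such a $P_i$ and on a value of $\overline Y_i$ with $|\xi_i|\le\tau_j/32$. The distance from $\overline Y_i$ to $\mathcal I_i$ then exceeds the cell width $\tau_j/2$, so the cell of $\overline Y_i$ misses $\mathcal I_i$. The interval is a quarter of a cell long, so it meets $5/4$ cells on average over $\theta$. Each of these cells carries the sign $Q_{ij}(\overline Y_i)$ with probability $1/2$. Therefore
\[
\Prr(\mathcal F_i)\le1-p+\tfrac58p\le e^{-3p/8}.
\]

A union bound over the parts of one class gives $e^{pm/4-3pm/8}\le e^{-3m/(64rd)}$. Summing over the classes, the probability that $\mathcal E$ holds and some bad state is consistent is at most $12d^5e^{-3m/(64rd)}$. This is at most $d^{-12}$ for large $C_1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}
\begin{proof}
Let $r_0\ge r/2$ be the largest power of two not exceeding $\min\{r,d/2\}$. Put $K=r_0(d-r_0)\ge r_0d/2$. Let $\rho^\circ$ be the product of $\log_2r_0$ maximally mixed qubits and $n-\log_2r_0$ pure qubits with Bloch vector $(1,1,1)/\sqrt3$. Then $|\Tr(P\rho^\circ)|\le1/\sqrt3$ for $P\ne I$. We work in a basis in which $\rho^\circ=r_0^{-1}\operatorname{diag}(I_{r_0},0)$.

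A real $(d-r_0)\times r_0$ matrix $F$ with $\nop F\le1/2$ has a singular value decomposition $F=\sum_{i\le r_0}\sin\phi_i\cos\phi_i\,u_iv_i^\top$ with $\phi_i\in[0,\pi/4]$. Let $\rho_F$ be $r_0^{-1}$ times the projector onto the span of the vectors $(\cos\phi_i\,v_i,\ \sin\phi_i\,u_i)$. Its lower left block is $F/r_0$, and
\[
\nF{\rho_F-\rho^\circ}^2=\frac2{r_0^2}\sum_i\sin^2\phi_i\le\frac{4\nop F^2}{r_0}.
\]

Let $G$ be a standard Gaussian matrix of the same shape, conditioned on $\nop G\le4\sqrt d$. The unconditioned norm has mean at most $2\sqrt d$, so this event has probability at least $1/2$. For $\beta\in(0,1/2]$, take $\rs=\rho_F$ with $F=\beta G/(4\sqrt d)$.

Bounding the Gaussian density by its maximum shows that every Frobenius ball of radius $a\sqrt K$ contains $G$ with probability at most $2(\sqrt e\,a)^K\le(4a)^K$. If $\nF{\widehat\rho-\rs}\le\beta a/(6\sqrt r)$, then the lower left block of $\widehat\rho$ locates $G$ in such a ball. For $a<1/4$, Fano's inequality gives
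\begin{equation}\label{eq:fano}
\Prr\Bigl(\nF{\widehat\rho-\rs}\le\frac{\beta a}{6\sqrt r}\Bigr)\le\frac{\mathsf I+\log2}{K\log(1/(4a))},
\end{equation}
where $\mathsf I$ is the mutual information between $G$ and the decoder's data.

The settings and quantizers are independent of $G$, so $\mathsf I\le B\log2$. Choose $\beta=1/2$ and $4a=2^{-2(B+1)/K}$. The right side of \eqref{eq:fano} is then at most $1/2$, and the radius is at least $c\,r^{-1/2}2^{-8B/(rd)}$.

Next, the Kullback--Leibler divergence between signs with means $x$ and $x_0$ is at most $(x-x_0)^2/(1-x_0^2)$. Compare the law of the raw outcomes with their law under $\rho^\circ$; the setting $P=I$ contributes nothing. Data processing and \eqref{eq:pauli} give
\[
\mathsf I\le\frac{3N}{2d}\,\E\nF{\rho_F-\rho^\circ}^2\le\frac{6N\beta^2}{r_0d}.
\]
Choose $\beta^2=\min\{1/4,\,Kr_0d/(6N)\}$ and $4a=e^{-4}$. Then $\mathsf I\le K$, and the right side of \eqref{eq:fano} is again at most $1/2$. The radius is now at least $c\min\{r^{-1/2},d\sqrt{r/N}\}$. The larger of the two radii is at least half their sum, which proves the theorem.
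\end{proof}

\subsection{Proof of Theorem~\ref{thm:refine}}\label{pf:refine}
We need a bound for random Pauli sums that improves when the variance is spread over many observables.

\begin{lemma}\label{lem:conc}
Let $(P_i,A_i)_{i\le m}$ be independent copies of $(P,A)$, where $P$ is uniform on $\mathcal P$ and $A$ is real. Suppose that $s>0$, $0<\alpha\le1$ and
\[
\E A^2\le s^2,\qquad\E[A^2\mid P]\le\alpha^2ds^2,\qquad|A|\le\alpha s\sqrt{m/n}.
\]
With probability at least $1-d^{-22}$, the sum $S=\sum_i(A_iP_i-\E[AP])$ satisfies
\[
\nop S\lesssim s\sqrt m\,(1+\alpha^{1/6}\sqrt n).
\]
For $\alpha=1$, the middle hypothesis is not needed.
\end{lemma}

\begin{proof}
For $\alpha=1$ or $d<8$, this is the matrix Bernstein inequality \cite{Tropp1}. Otherwise put
\[
\sigma^2=\nop{\E S^2},\qquad v^2=\sup_{\nF H\le1}\E|\Tr(SH)|^2.
\]
The hypotheses and \eqref{eq:pauli} give $\sigma\le s\sqrt m$ and $v\le\alpha s\sqrt m$. Each summand has norm at most $K=2\alpha s\sqrt{m/n}$.

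Let $G$ be the centered Hermitian Gaussian matrix with the covariance of $S$. The edge universality theorem of \cite[Section~2.2.1]{BvH}, with its weak variance parameter bounded by $v$, states that
\[
\nop S\le\E\nop G+C\bigl(v\sqrt t+K^{1/3}\sigma^{2/3}t^{2/3}+Kt\bigr)
\]
with probability at least $1-de^{-t}$. For $t=24\log d$, the error term is $O(\alpha^{1/3}s\sqrt{mn})$.

Two bounds are available for the Gaussian matrix:
\[
\E\nop G\lesssim\sigma+\sqrt{v\sigma}\,n^{3/4},\qquad\E\nop G\lesssim\sigma n^{1/4}+\sqrt{v\sigma}\,n^{1/2}.
\]
The first is \cite[Theorem~1.2]{BBvH}. The second combines \cite[Corollary~3.6]{Tropp2} with \cite[Proposition~4.6]{BBvH}. If $\alpha\le n^{-3/2}$, the first is $O(s\sqrt m)$. If $\alpha>n^{-3/2}$, then $n^{1/4}\le\alpha^{1/6}\sqrt n$, and the second is $O(\alpha^{1/6}s\sqrt{mn})$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $X$ be a fixed Hermitian matrix with $\rank X\le r$ and $\nF{X-\rs}\le\varepsilon$. Use $m\ge rd\Lambda$ settings with independent quantizers tuned to $\varepsilon$, and put
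\[
W=X+\frac dm\sum_{i\le m}R_i(\overline Y_i,\Tr(P_iX))P_i.
\]
There is an absolute constant $C_3\ge1$ such that, with probability at least $1-d^{-18}$,
\[
\nF{\Pi_{\D_r}(W)-\rs}\le C_3\sqrt{\frac{rd}m}\Bigl(\sqrt\Lambda\,\varepsilon+\sqrt{\frac d\ell}\Bigr).
\]
\end{lemma}

\begin{proof}
Drop the index $i$, and put $u=\Tr(P(\rs-X))$. Then $\overline Y-\Tr(PX)=u+\xi$. By \eqref{eq:pauli}, $\E u^2\le\varepsilon^2/d$ and $12|u|\le17\sqrt r\,\varepsilon$. Theorem~\ref{thm:wave} gives $\E[R\mid P]=u$; integrability follows from the bounds below. Hence
\begin{equation}\label{eq:err}
W-\rs=\frac dm\sum_i(R_iP_i-\E[RP]).
\end{equation}

We split $R$ into pieces according to the scale $J$. For $\mathcal J\subset\{1,2,\dots\}$, the piece $A=R\,\one\{J\in\mathcal J,\ t_J\le12|u|\}$ satisfies
\[
\E[A^2\mid P]\le\sum_{j\in\mathcal J:\ t_j\le12|u|}\frac{4t_j^2}{w_j}.
\]
We apply Lemma~\ref{lem:conc} to each piece, using \eqref{eq:weights} and $m/n\ge rd\log_2(2r)\ge d$.

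\emph{Fine scales.} Take $\mathcal J=\{j\ge1:t_j\le\varepsilon n^{-4}\}$. Here $w_j\gtrsim1/n$, so
\[
\E[A^2\mid P]\lesssim n\min\{u^2,\varepsilon^2n^{-8}\},\qquad|A|\lesssim\varepsilon n^{-3}.
\]
The lemma applies with $s=C\varepsilon\sqrt{n/d}$ and $\alpha=n^{-3}$. The centered sum has norm $O(\varepsilon\sqrt{mn/d})$.

\emph{Intermediate scales.} Take $\mathcal J=\{j\}$ for each $j\ge1$ with $a=t_j/\varepsilon\in(n^{-4},1]$. Here $w_j\gtrsim a^{1/4}$, so
\[
\E[A^2\mid P]\lesssim a^{-1/4}\min\{u^2,a^2\varepsilon^2\},\qquad|A|\lesssim a^{3/4}\varepsilon.
\]
The lemma applies with $s=Ca^{-1/8}\varepsilon/\sqrt d$ and $\alpha=a^{7/8}$. It gives the bound
\[
C\varepsilon\sqrt{m/d}\,\bigl(a^{-1/8}+a^{1/48}\sqrt n\bigr).
\]
The values of $a$ form a geometric progression in $(n^{-4},1]$, so these bounds sum to $O(\varepsilon\sqrt{mn/d})$.

\emph{Coarse scales.} Take $\mathcal J=\{j\ge1:t_j>\varepsilon\}$. Only scales $t_j\le17\sqrt r\,\varepsilon$ contribute, and these have $w_j\gtrsim1/\log_2(2r)$. Thus
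\[
\E A^2\lesssim\varepsilon^2\log_2(2r)/d,\qquad|A|\lesssim\sqrt r\,\varepsilon\log_2(2r).
\]
The lemma applies with $s=C\varepsilon\sqrt{\log_2(2r)/d}$ and $\alpha=1$. It gives $O(\varepsilon\sqrt{m\Lambda/d})$.

\emph{The remaining piece.} This is $A=R\,\one\{J=0\text{ or }t_J>12|u|\}$. If $J=0$, then $|A|\lesssim t_0$. If $J\ge1$ and $A\ne0$, then $|u+\xi|\ge t_J/6$ by Theorem~\ref{thm:wave}, so $t_J\le12|\xi|$. In that case $|A|\lesssim2^Jt_J\le t_J^2/t_0\lesssim\xi^2/t_0$. Since $t_0^2\ge1/\ell$, in all cases
\[
|A|\lesssim t_0(1+\ell\xi^2),
\]
and \eqref{eq:hoeff} gives $\E[A^2\mid P]\lesssim t_0^2$.

Let $A'=A\,\one\{\ell\xi^2\le4\log(md^{22})\}$. By \eqref{eq:hoeff}, $\Prr(A\ne A')\le2(md^{22})^{-2}$. So $A_i=A_i'$ for all $i$ with probability at least $1-d^{-22}$. By Cauchy--Schwarz, $m\E|A-A'|\lesssim t_0$. Since $m\ge d$, we also have
\[
|A'|\lesssim t_0\log m\lesssim t_0\,d^{-1/4}\sqrt{m/n}.
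\]
The lemma applies to $A'$ with $s=Ct_0$ and $\alpha=d^{-1/4}$. The centered sum for $A$ therefore has norm $O(t_0\sqrt m)$.

We have excluded at most $4n+5\le d^4$ events, each of probability at most $d^{-22}$. Outside them, \eqref{eq:err} and the definition of $t_0$ give
\[
\nop{W-\rs}\lesssim\sqrt{d/m}\,\bigl(\sqrt\Lambda\,\varepsilon+\sqrt{d/\ell}\bigr).
\]
Finally, $X'=\Pi_{\D_r}(W)$ satisfies $\nF{X'-W}\le\nF{\rs-W}$. Expanding the squares,
\[
\nF{X'-\rs}^2\le2\langle W-\rs,X'-\rs\rangle\le2\sqrt{2r}\,\nop{W-\rs}\,\nF{X'-\rs}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:refine}]
The hypothesis gives $m_k\ge rd\Lambda$ for all $k$. The iterate $\rho_{k-1}$ is independent of the data in $I_k$. Applying Lemma~\ref{lem:step} conditionally at each step shows that $\nF{\rho_k-\rs}\le\varepsilon_k$ for all $k$, with the stated probability.

Put $e_k=C_3d\sqrt{r/(m_k\ell)}$. Then \eqref{eq:schedule} reads $\varepsilon_k=\gamma\sqrt{m_1/m_k}\,\varepsilon_{k-1}+e_k$. If $\varepsilon_{k-1}\le\gamma^{k-1}\varepsilon_0+2e_1$, it follows that
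\[
\varepsilon_k\le\gamma^k\varepsilon_0+(2\gamma+1)e_k\le\gamma^k\varepsilon_0+2e_k.
\]
Since $e_k\le e_1$, induction completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\begin{proof}
Let $\rho_0$ be a consistent state, or a fixed element of $\D_r$ if none exists. Run Algorithm~\ref{alg} on the $M'\ge M/2$ unused settings, with
\[
\varepsilon_0=2\sqrt d\,\tau_L,\qquad T=q(n+12)+n+1.
\]
The data from these settings are independent of $\rho_0$. We have $T+1\le d^6$ and $\Lambda T\lesssim\log^4d$. Consequently $\gamma^2\lesssim rd\log^4d/M$, and $\gamma\le1/2$ for large $C_2$. By Theorems~\ref{thm:loc} and~\ref{thm:refine}, with probability at least $1-3d^{-12}\ge1-d^{-10}$,
\[
\nF{\widehat\rho-\rs}\le\gamma^{T+1}\varepsilon_0+4C_3\,d\sqrt{r/N}.
\]

Since $D_0=2^{n+12}$, we have $\gamma^{T+1}\le\gamma^2D_0^{-q}/d$. Therefore
\[
\gamma^{T+1}\varepsilon_0\le\frac{64\gamma^2\zeta}{\sqrt d}+\frac{D^{-L}}{\sqrt d}.
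\]
Because $M\ge rd$, we have $\zeta\lesssim\sqrt{\log M/\ell}$ and $rd\log M/M\lesssim\log d$. The first term is thus at most a constant times
\[
\frac{\log^4d}{d}\sqrt{\frac{rd\log M}{M}}\cdot d\sqrt{\frac rN}\lesssim d\sqrt{\frac rN}.
\]
For the second term, $\lfloor M/(4q)\rfloor\ge M/(8q)$ and $L=qb$ give $D^{-L}\le e^{-c_0B/(8rd)}$. As $r\le d$, the theorem follows with $c_1=c_0/8$.
\end{proof}

\section{Conclusion}
Once $M\gtrsim rd\log^4d$, the number of copies and the total number of bits limit quantized Pauli tomography separately. Nonadaptive one-bit quantizers meet both limits up to constants. Three questions remain open here. We do not know how to carry out the consistency search in polynomial time, and our efficient method uses more bits by logarithmic factors. The threshold $rd\log^4d$ is not shown to be optimal. Finally, our upper bounds use a shared seed, and we have not determined what is possible without one.

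\end{document}
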